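\documentclass[a4paper,10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}

\title{Optimal Random Weights for Stable Column Selection\\ in Sparse Regression with Self Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gillis and Luce select columns of a data matrix by minimizing a squared Frobenius error plus $\mu$ times a weighted trace, and they argue that the selection does not depend on $\mu$. We ask how often it can change. The answer is decided by the weights, which were introduced to break ties. With equal weights, the selection from a nearly rank-one matrix with $n$ columns can change $2^{\Omega(n)}$ times while $\mu$ doubles, and tuning $\mu$ is NP-hard. We give a distribution of weights on $[1,1+\sigma]$ under which, for every matrix, the expected number of changes with a fixed margin is $\mathcal O((1+\rho)\sqrt{\log(n)/\sigma})$ per doubling, where $\rho$ is the effective number of basis columns. For near-separable matrices and a suitable range of $\mu$, the dependence on $\sigma$ disappears. No distribution chosen independently of the data has a better worst-case dependence on $n$ and $\sigma$, and the uniform weights recommended so far allow $\Omega((n/\sigma)^{1/3})$ changes.
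\end{abstract}

\paragraph*{Keywords} Nonnegative matrix factorization, separability, self dictionary, regularization path, parameter tuning, random perturbation.

\section{Introduction}

Let the columns of $M\in\R^{m,n}$ be nonzero data points. Near-separable nonnegative matrix factorization (NMF) looks for a set $\K$ of $r$ indices and a matrix $H\ge0$ with
\[
M\approx M(:,\K)H;
\]
see~\cite{AGKM}. In a hyperspectral image, for instance, $\K$ should contain one pure pixel of each material.

\subsection{The Penalized Model and its Parameters}

Building on the linear programs in~\cite{BRRT,GL14}, Gillis and Luce~\cite{GL18} designed a fast gradient method for the model
\begin{equation}\label{model}
\min_{X\in\Omega}\;F(X)=\tfrac12\norm{M-MX}_F^2+\mu\,p^T\diag(X),
\end{equation}
where, with $w_j=\norm{M(:,j)}_1$,
\[
\Omega=\{X\in\R_+^{n,n}\mid X_{ii}\le1,\ w_iX_{ij}\le w_jX_{ii}\ \ \forall i,j\}.
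\]
Their basic postprocessing returns the positions of the $r$ largest diagonal entries of the solution. The vector $p$ is the all-ones vector $e$, or a small perturbation of it that distinguishes duplicate columns. A uniform random perturbation is recommended in~\cite{GL14}.

It is argued informally in~\cite[Sec.~3.3]{GL18} that varying $\mu$ changes the size of the diagonal entries but leaves the same ones on top. Robustness theorems for self-dictionary models do not decide whether this is so. They concern parameters within a prescribed range, and they either exclude near-duplicates of the basis or locate it only approximately~\cite{GL14,Miz,NFW}. We therefore ask:
\begin{quote}
\emph{How often can the extracted index set change as $\mu$ varies, and how should $p$ be chosen to make such changes rare?}
\end{quote}

A swap of two almost equal entries is of little interest, so we count only clear changes. A set $\K$ is \emph{extracted with margin $\gamma>0$} at $\mu$ if every optimal solution of~\eqref{model} satisfies $X_{ii}\ge X_{jj}+\gamma$ for all $i\in\K$, $j\notin\K$. Given $r$ and an interval $I$, let $C_\gamma(I)$ be the largest $k$ for which there are $k+1$ increasing values in $I$ at which $r$-element sets are extracted with margin $\gamma$, consecutive sets being different. If no such set is extracted, $C_\gamma(I)=0$. All our statements concern exact minimizers.

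Our bounds depend on the entries of $M$ only through
\begin{equation}\label{rho}
\rho(\mu)=\min_{X\in\Omega}\;\trace(X)+\frac{\norm{M-MX}_F^2}{2\mu},
\end{equation}
which we regard as the effective number of basis columns. It is nonincreasing, and $\rho(2\mu)\ge\rho(\mu)/2$. If some $X\in\Omega$ with $r$ nonzero rows has residual norm $\epsilon$, then $\rho(\mu)\le r+\epsilon^2/(2\mu)$. In particular $\rho(\mu)\le3r/2$ for $\mu\ge\epsilon^2/r$, the value at which the heuristic of~\cite{GL18} balances the two terms.

\subsection{Contribution and Outline of the Paper}

Our answer has three parts.
\begin{itemize}
\item In Section~\ref{sec:equal} we take $p=e$. We show that the diagonal can then carry out an arbitrary piecewise linear computation on $\mu$, even for a positive, normalized and nearly rank-one matrix. Hence the extracted set can change exponentially often, and tuning $\mu$ is strongly NP-hard.
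\item In Section~\ref{sec:random} we prove our main result. For a simple nonuniform distribution of $p$ on $[1,1+\sigma]^n$, the diagonal is Lipschitz in $\ln\mu$ in mean square, with constant $\mathcal O((1+\rho)\sqrt{\log(n)/\sigma})$. Nothing is assumed about the rank or conditioning of $M$, or about duplicates. A grid whose size is logarithmic in $n$ then suffices for tuning.
\item In Section~\ref{sec:lower} we show that the factor $\sqrt{\log(n)/\sigma}$ is optimal among all distributions chosen independently of the data. With uniform weights, the number of changes can grow polynomially in $n$.
\end{itemize}

\section{The Model with Equal Weights}\label{sec:equal}

Write $a_+=\max(a,0)$. A \emph{program with $Q$ gates} starts from $z_0=x\in[0,1]$ and computes
\[
z_k=\ell_k(z_0,\dots,z_{k-1})_+,\qquad k=1,\dots,Q.
\]
Each $\ell_k$ is affine. Its coefficients, including the constant, are multiples of $1/6$ whose absolute values sum to at most $4$. We require that, for every $x$, all values of the $\ell_k$ that occur lie in $[-1,1]$, and that a designated set of output gates has values summing to one. The vector of these outputs is denoted $\varphi(x)$.

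\begin{theorem}\label{thm:univ}
Let $\varphi$ be computed by a program with $Q$ gates, let $1/\nu\ge10$ be an integer, and put $n=4Q+3+\lceil\log_{17}(3/\nu^2)\rceil$. There is a positive matrix $M$ with $n$ columns, each summing to one, such that
\begin{enumerate}
\item[(i)] $\norm{M(:,i)-M(:,j)}_2\le\nu\norm{M(:,j)}_2$ for all $i,j$, and
\item[(ii)] for each $x\in[0,1]$, every optimal solution of~\eqref{model} with $p=e$ and $\mu=\mu_x$ satisfies
\[
\norm{\diag(X)-(\varphi(x),0,\dots,0)}_1\le10\nu.
\]
\end{enumerate}
Here $x\mapsto\mu_x$ is an increasing affine function that depends only on $Q$ and $\nu$. It satisfies $\mu_1\le2\mu_0$ and $n\nu\le\mu_x/\norm{M(:,1)}_2^2\le4n\nu$. The time needed to construct $M$, and a common denominator of its entries, are polynomial in $Q$ and $1/\nu$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:univ}.
\end{proof}

\begin{corollary}\label{cor:exp}
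Let $p=e$, $r=1$, and let $q\ge1$ and $1/\nu\ge100$ be integers. There is a matrix as in Theorem~\ref{thm:univ} with $n=8q+\mathcal O(\log(1/\nu))$ and $C_{0.9}([\mu_0,\mu_1])\ge2^q$.
\end{corollary}
\begin{proof}
The tent map $T(x)=2x-2(2x-1)_+$ takes two gates, so $\varphi=(T^q,1-T^q)$ takes $2q+1$. At $x=i/2^q$, the iterate $T^q(x)$ is $0$ for even $i$ and $1$ for odd $i$.
\end{proof}

The columns exchanged in this example are close to each other. However, the same mechanism can decide whether the factorization succeeds at all. Define the relative error of $\K$ as $\min_{H\ge0}\norm{M-M(:,\K)H}_F/\norm{M}_F$. We will use the fact that~\eqref{model} splits into independent problems when $M$ is block diagonal. Indeed, the off-diagonal blocks of $X$ only add nonnegative terms to $F$ and can be set to zero.

\begin{corollary}\label{cor:np}
Fix an integer $1/\nu\ge300$, and let $p=e$ and $r=2$. Given a normalized nonnegative matrix and an interval $[\mu_0,\mu_1]$ with $\mu_1\le2\mu_0$, it is strongly NP-hard to distinguish the following cases.
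\begin{enumerate}
\item[(a)] At some $\mu$ in the interval, a pair with relative error at most $\nu$ is extracted with margin $0.1$.
\item[(b)] At every $\mu$ in the interval, a pair with relative error at least $1/2$ is extracted with margin $0.1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take a 3-SAT formula with variables numbered $0,\dots,q-1$. Put $x_i=T^{2i}(x)$, and give variable $i$ and its negation the values $(2x_i-1)_+$ and $(1-2x_i)_+$. Let $\psi(x)$ be the minimum, over the clauses, of the largest value of a literal in the clause. Let $o(x)=\min(1,2\psi(x))$. Since $\max(a,b)=b+(a-b)_+$ and $\min(a,b)=a-(a-b)_+$, a program of linear size computes $o$.

Opposite literals are never both positive, so $o\equiv0$ if the formula is unsatisfiable. The map $T^2$ sends each of $[0,1/4]$ and $[3/4,1]$ onto $[0,1]$. Hence, for any truth assignment, some $x$ gives all true literals a value of at least $1/2$. If the formula is satisfiable, then $o(x)=1$ for some $x$.

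Apply Theorem~\ref{thm:univ} to the program whose outputs are $o$ and six copies of $(1-o)/6$. Apply it also to a program with the same number of gates and constant outputs $(2/3,1/3)$. Let $M$ have the two resulting matrices as its diagonal blocks. If $o(x)=1$, one column of each block is extracted at $\mu_x$, and the relative error is at most $\nu$ by~(i). If $o(x)=0$, both extracted columns belong to the second block, so the entire first block remains in the residual. All columns have the same norm up to a factor $1.1$, by~\eqref{gram} below, so the relative error exceeds $1/2$. In both cases the margin is at least $1/6-20\nu\ge0.1$.
\end{proof}

\section{The Model with Random Weights}\label{sec:random}

In this section we specify a distribution for $p$, compare the resulting bound with earlier work, and prove it. We then apply it to near-separable matrices and to the tuning of $\mu$.

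\subsection{Choice of the Weights}

Fix $0<\sigma\le1$. Draw $\omega_1,\dots,\omega_n$ independently and uniformly from $[0,1]$, and set
\begin{equation}\label{weights}
p_i=1+\sigma\,\frac{\ln(1+n\omega_i)}{\ln(1+n)}.
\end{equation}
The same $p$ is used for all $\mu$. The purpose of~\eqref{weights} is to spread out the \emph{smallest} weights, since these decide among near-duplicates. The method of~\cite{GL18} applies unchanged, and a minimizer for these weights is optimal within a factor $1+\sigma$ for $p=e$.

\begin{theorem}\label{thm:main}
Let $M$ be any matrix without zero columns, and draw $p$ from~\eqref{weights}. Almost surely, for every $\mu>0$ all optimal solutions of~\eqref{model} have the same diagonal $y(\mu)$, and $y$ is continuous and piecewise affine. For each $\mu>0$,
\begin{equation}\label{main}
\E\,\norm{\mu\,y'(\mu)}_2^2\le S(\mu)^2:=4\ln(n+1)\,\bigl(1+2\rho(\mu)\bigr)\Bigl(\rho(\mu)+\frac{\rho(\mu)-\rho(2\mu)}{\sigma}\Bigr).
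\end{equation}
Consequently, for every $r$, every $\gamma>0$ and all $0<\mu_0<\mu_1$,
\begin{equation}\label{count}
\E\,C_\gamma([\mu_0,\mu_1])\le\frac1{\sqrt2\,\gamma}\int_{\mu_0}^{\mu_1}S(\mu)\frac{d\mu}{\mu}
\le\frac{\ln(\mu_1/\mu_0)}{\gamma}\sqrt{\frac{3\rho_0(1+2\rho_0)\ln(n+1)}{\sigma}},
\end{equation}
where $\rho_0=\rho(\mu_0)$.
\end{theorem}

\subsection{Related Work}

Exponentially long regularization paths are known for support vector machines~\cite{GJM} and for the Lasso~\cite{MY}. Sharma~\cite{Sha} studies the hardness of tuning the Lasso on validation data, and gives a version of the example in~\cite{MY} with polynomial bit length. In those constructions the targets can be chosen separately from the dictionary, which is impossible in~\eqref{model}. Theorem~\ref{thm:univ} overcomes this restriction. Its other ingredients are known. Sugishita and Carvalho~\cite{SC} encode truth assignments in the single parameter of a linear program, using geometric weights and chains of auxiliary variables. The computation of iterated tent maps by rectifiers appears in~\cite{Tel}.

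On the positive side, Li and Singer~\cite{LS} add Gaussian noise of relative size $\sigma$ to an $m$-by-$n$ Lasso dictionary with $m\ge n$. They obtain $\mathcal O(m^{1.1}(n/\sigma)^6)$ linear pieces with constant probability. This counts all breakpoints, but it requires a perturbed dictionary of full column rank and does not cover~\eqref{model}. Theorem~\ref{thm:main} bounds the distance travelled by the diagonal, leaves the data untouched, and is logarithmic in $n$.

Paths that are within a factor $1+\sigma$ of optimal need only $\mathcal O(\sigma^{-1/2})$ pieces per doubling~\cite{MY}; see also~\cite{GJL}. Such results control objective values. By Corollary~\ref{cor:exp}, this does not control which columns a minimizer selects.

Random penalty weights also occur in the randomized Lasso~\cite{MB}, for a different purpose. The integration by parts in Lemma~\ref{lem:hess} below follows the analysis of perturbed online algorithms in~\cite{ALST}. Our addition is to combine it with Lemma~\ref{lem:trace}, which turns a bound on the expected Hessian into a bound on the path of a single draw of $p$.

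\subsection{Proof of Theorem~\ref{thm:main}}

We first show that one scalar, the weighted trace, always varies slowly.

\begin{lemma}\label{lem:trace}
Fix $p$. Let $X$ and $\tilde X$ be optimal for $\mu$ and $\tilde\mu\ge\mu$. Put $R=M-MX$, $\tau=p^T\diag(X)$ and $\tilde\tau=p^T\diag(\tilde X)$. Then
\[
0\le\tau-\tilde\tau\le\frac{\tilde\mu-\mu}{\mu^2}\,\norm{R}_F^2 .
\]
\end{lemma}
\begin{proof}
With $\tilde R=M-M\tilde X$, the first-order optimality conditions give
\[
\mu(\tau-\tilde\tau)\le\langle R,\tilde R-R\rangle,\qquad
\tilde\mu(\tilde\tau-\tau)\le\langle\tilde R,R-\tilde R\rangle.
\]
Adding them yields $\norm{\tilde R-R}_F^2\le(\tilde\mu-\mu)(\tau-\tilde\tau)$. If $\tilde\mu=\mu$, then $\tilde R=R$, and hence $\tilde\tau=\tau$. Otherwise $\tau\ge\tilde\tau$, and the first inequality gives
\[
\mu^2(\tau-\tilde\tau)^2\le\norm R_F^2\,\norm{\tilde R-R}_F^2\le\norm R_F^2\,(\tilde\mu-\mu)(\tau-\tilde\tau).\qedhere
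\]
\end{proof}

Next, consider the optimal value as a function of all $n$ penalties:
\[
V(c)=\min_{X\in\Omega}\;\tfrac12\norm{M-MX}_F^2+c^T\diag(X),\qquad c\in\R^n.
\]
Since $\Omega$ is a polytope, $V$ is finite and concave. The diagonal of any minimizer is a supergradient of $V$ at $c$.

The conjugate of a proper convex piecewise linear-quadratic function is again piecewise linear-quadratic~\cite[Th.~11.14]{RW}. We apply this to $\frac12\norm{M-MX}_F^2$ restricted to $\Omega$. It follows that finitely many distinct affine hyperplanes cut $\R^n$ into open \emph{cells}, on each of which $V$ is a polynomial of degree at most two. Inside a cell the optimal diagonal is unique and equals $\nabla V(c)$, and $A(c)=-\nabla^2V(c)$ is positive semidefinite.

\begin{lemma}\label{lem:unique}
For almost every $p>0$, the optimal diagonal $y(\mu)$ is unique for all $\mu>0$, and it is continuous and piecewise affine.
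\end{lemma}
\begin{proof}
The intersection of two of the hyperplanes spans a proper subspace of $\R^n$. So, for almost every $p$, the ray $\{\mu p\mid\mu>0\}$ misses all these intersections and is contained in none of the hyperplanes.

Suppose that the ray meets a hyperplane with normal $a$ at a point $c$. Then $p^Ta\ne0$. Near $c$, the restriction of $V$ to this hyperplane is a polynomial, so any two supergradients at $c$ differ by a multiple of $a$. By Lemma~\ref{lem:trace}, the difference of two optimal diagonals is also orthogonal to $p$, and therefore it is zero. Continuity follows from uniqueness and the compactness of $\Omega$. Inside each cell, $y(\mu)=\nabla V(\mu p)$ is affine.
\end{proof}

For fixed $\mu$, the point $\mu p$ lies in a cell almost surely. The matrix $A(\mu p)$ can be arbitrarily large, but it is small on average.

\begin{lemma}\label{lem:hess}
Let $\theta=\ln(n+1)/\sigma$, and draw $p$ from~\eqref{weights}. For each $\mu>0$,
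\[
\mu\,\E\,\trace A(\mu p)\le\theta\,\bigl(1+\E\,e^Ty(\mu)\bigr).
\]
\end{lemma}
\begin{proof}
Each $p_i$ has density $f(s)=\frac\theta n\exp(\theta(s-1))$ on $[1,1+\sigma]$. Thus
\[
f(s)=\frac\theta n+\theta\int_1^sf(u)\,du.
\]
Fix all entries of $p$ except $p_i=s$, and put $h(s)=\partial_iV(\mu p)$. For almost every choice of the other entries, $h$ is defined at all but finitely many points and is affine between them, with $h'=-\mu A_{ii}$. It takes values in $[0,1]$, and it is nonincreasing because $V$ is concave. Any jumps are therefore downward, so $\int_u^{1+\sigma}(-h')\le h(u)\le1$ for almost every $u$. By Fubini's theorem,
\[
\int_1^{1+\sigma}-h'(s)f(s)\,ds\le\frac\theta n+\theta\int_1^{1+\sigma}h(u)f(u)\,du.
\]
Averaging over the other entries gives $\mu\,\E A_{ii}\le\theta/n+\theta\,\E y_i$. Now sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first assertion is Lemma~\ref{lem:unique}. Fix $\mu$, and let $X$ be optimal with residual $R$. Comparing $X$ with a minimizer in~\eqref{rho} and using $1\le p_i\le1+\sigma$, we obtain
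\begin{equation}\label{compare}
\trace(X)+\frac{\norm R_F^2}{2\mu}\le(1+\sigma)\rho(\mu).
\end{equation}
In particular $e^Ty(\mu)\le2\rho(\mu)$. By definition, $\trace(X)+\norm R_F^2/(4\mu)\ge\rho(2\mu)$. Subtracting this from~\eqref{compare} gives
\begin{equation}\label{resid}
\norm R_F^2\le4\mu\,\bigl(\sigma\rho(\mu)+\rho(\mu)-\rho(2\mu)\bigr).
\end{equation}

Inside a cell we have $y'(\mu)=-Ap$. Dividing the bound of Lemma~\ref{lem:trace} by $\tilde\mu-\mu$ and letting $\tilde\mu\downarrow\mu$ shows that $p^TAp\le\norm R_F^2/\mu^2$. Since $A$ is positive semidefinite,
\[
\norm{\mu y'(\mu)}_2^2=\mu^2p^TA^2p\le\trace(A)\,\mu^2p^TAp\le\trace(A)\,\norm R_F^2.
\]
The right-hand side of~\eqref{resid} does not depend on $p$, so Lemma~\ref{lem:hess} yields~\eqref{main}.

Suppose that two different sets of equal size are extracted with margin $\gamma$. Choose $i$ only in the first set and $j$ only in the second. Then $y_i-y_j$ changes by at least $2\gamma$, so $y$ moves by at least $\sqrt2\gamma$. Hence
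\[
\sqrt2\,\gamma\,C_\gamma([\mu_0,\mu_1])\le\int_{\mu_0}^{\mu_1}\norm{y'(\mu)}_2\,d\mu.
\]
Taking expectations gives the first inequality in~\eqref{count}. For the second, note that $\rho(2\mu)\ge\rho(\mu)/2$ and $\sigma\le1$ imply $S(\mu)^2\le6\rho_0(1+2\rho_0)\ln(n+1)/\sigma$ for $\mu\ge\mu_0$.
\end{proof}

\begin{remark}
No margin is needed if one extracts all $i$ with $y_i>\vartheta$, for an independent threshold $\vartheta$ that is uniform on $[1/2,1]$. An affine piece of $y_i$ crosses $\vartheta$ with probability twice its variation above $1/2$, and at most $4\rho(\mu)$ entries of $y(\mu)$ exceed $1/2$. By the Cauchy--Schwarz inequality, the expected number of all changes of this set is at most $4\int_{\mu_0}^{\mu_1}\sqrt{\rho(\mu)}\,S(\mu)\,d\mu/\mu$.
\end{remark}

\subsection{Near-Separable Matrices}

In~\eqref{main}, the factor $1/\sigma$ multiplies only the decrease of $\rho$. For a near-separable matrix, $\rho$ is almost constant over a long range of $\mu$. Duplicates and near-duplicates are allowed in the following statement.

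\begin{corollary}\label{cor:sep}
Let $M=WH+N$ have columns of unit $\ell_1$ norm, where $W=M(:,\K)$ has full column rank $r$ and $\norm N_F\le\epsilon$. Assume that $H\ge0$ has column sums at most one and that $H(:,\K)=I_r$. Put $\kappa=1/\norm{W^\dagger}_F$. Then
\[
S(\mu)\le8r\sqrt{\ln(n+1)}\qquad\text{whenever}\qquad\epsilon^2/\sigma\le\mu\le\sigma\kappa^2.
\]
For any interval $[\mu_0,\mu_1]$ in this range with $\mu_1\le2\mu_0$, we have $\E\,C_\gamma\le4r\sqrt{\ln(n+1)}/\gamma$.
\end{corollary}
\begin{proof}
Placing $H$ in the rows $\K$ of $X$ shows that $\rho(\mu)\le r+\sigma/2$. For a lower bound, take any $X\in\Omega$ with $\trace(X)\le r$, and put $R=M-MX$ and $Z=X(:,\K)$. Then
\[
I_r-HZ=W^\dagger\bigl(R(:,\K)+NZ\bigr).
\]
Since $0\le Z_{ik}\le X_{ii}\le1$, we have $\trace(HZ)\le\trace(X)$ and $\norm Z_F^2\le r\trace(X)\le r^2$. The assumption on $\mu$ implies $\epsilon\le\sigma\kappa$. Taking traces therefore gives $r-\trace(X)\le\norm R_F/\kappa+r\sigma$, and so
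\[
\trace(X)+\frac{\norm R_F^2}{4\mu}\ge r-r\sigma-\frac{\mu}{\kappa^2}\ge r-2r\sigma.
\]
This also holds when $\trace(X)>r$. Thus $\rho(\mu)-\rho(2\mu)\le5r\sigma/2$ and $\rho(\mu)\le3r/2$. Substitute these bounds in~\eqref{main} and~\eqref{count}.
\end{proof}

For large $q$, the matrices of Corollary~\ref{cor:exp} with $\nu=q^{-2}$ satisfy these hypotheses on $[\mu_0,\mu_1]$, with $r=1$, $H=e^T$, $\epsilon^2=n\nu^2\kappa^2$ and $\sigma=4n\nu$. On these matrices, perturbing the weights by $\mathcal O(1/n)$ reduces the number of changes from $2^{\Omega(n)}$ to $\mathcal O(\sqrt{\log n})$ in expectation.

\subsection{Computational Cost of Tuning}

With the weights~\eqref{weights}, a geometric grid is likely to find every set that is clearly extracted anywhere in an interval.

\begin{corollary}
Let $\bar S\ge S(\mu)$ on $I=[\mu_0,\mu_1]$, let $\ell=\ln(\mu_1/\mu_0)$ and $0<\beta<1$, and put $J=\lceil4\bar S^2\ell^2/(\beta\gamma^2)\rceil$. With probability at least $1-\beta$, every set of any size that is extracted with margin $\gamma$ somewhere in $I$ is extracted with margin $\gamma/2$ at one of the points $\mu_0\exp(j\ell/J)$, $j=0,\dots,J$.
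\end{corollary}
\begin{proof}
By Markov's inequality, $\int_I\norm{\mu y'}_2^2\,d\mu/\mu\le\bar S^2\ell/\beta$ with probability at least $1-\beta$. On a logarithmic scale, each $\mu\in I$ is within $\ell/(2J)$ of a grid point $\hat\mu$. The Cauchy--Schwarz inequality then gives
\[
\norm{y(\mu)-y(\hat\mu)}_2^2\le\frac{\bar S^2\ell^2}{2\beta J}\le\frac{\gamma^2}8.
\]
Hence no difference $y_i-y_j$ changes by more than $\gamma/2$.
\end{proof}

In the setting of Corollary~\ref{cor:sep}, with $\beta$ and $\gamma$ fixed, searching a factor of two in $\mu$ thus takes $\mathcal O(r^2\log n)$ solutions of~\eqref{model}.

\section{Optimality of the Distribution}\label{sec:lower}

We now allow any distribution of $p$, including those with dependent entries. It must be chosen before the matrix, and it must break ties.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $\ln(n)/n\le\sigma\le1$. Let $p$ be a random vector in $[1,1+\sigma]^n$ whose entries are almost surely distinct. There are a nonnegative matrix with $n$ columns and a value $\mu_0$ with $\rho(\mu_0)\le4$ such that, for $r=1$,
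\[
\E\,C_{1/3}([\mu_0,4\mu_0])\ge\frac1{1440}\sqrt{\frac{\ln n}{\sigma}}-1.
\]
If the entries of $p$ are independent and uniform on $[1,1+\sigma]$, the same statement holds with right-hand side $\frac1{264}(n/\sigma)^{1/3}-1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Uniform weights on an interval centered at one, as in~\cite{GL14}, reduce to the second case after rescaling $\mu$. Table~\ref{tab} collects the bounds.

\begin{table}[ht]
\centering
\caption{Worst-case expected value of $C_{1/3}([\mu_0,4\mu_0])$ over matrices with $\rho(\mu_0)\le4$, up to additive constants.}\label{tab}
\medskip
\begin{tabular}{|l||c|c|}
\hline
Weights $p$ & Number of changes & Source\\ \hline\hline
Equal & $2^{\Omega(n)}$ & Corollary~\ref{cor:exp}\\
Independent and uniform & $\Omega((n/\sigma)^{1/3})$ & Theorem~\ref{thm:lower}\\
Any distribution as in Theorem~\ref{thm:lower} & $\Omega(\sqrt{\log(n)/\sigma})$ & Theorem~\ref{thm:lower}\\
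Distribution~\eqref{weights} & $\mathcal O(\sqrt{\log(n)/\sigma})$ & Theorem~\ref{thm:main}\\ \hline
\end{tabular}
\end{table}

\section{Conclusion and Further Work}

The insensitivity to $\mu$ reported in~\cite{GL18} can fail badly for the unweighted trace, even at arbitrarily small noise. A quantitative form of it holds for every matrix once the weights are drawn from~\eqref{weights}, and the dependence on $n$ and $\sigma$ is then optimal.

We have not determined whether the linear dependence on $\rho$ in~\eqref{count} is necessary. Our upper bounds also concern only the diagonal. It remains open whether they extend to the postprocessing that~\cite{GL18} uses for hyperspectral images, which examines entire rows of $X$.

\appendix

\section{Solutions of Rank One}

Both lower bounds use a regime in which~\eqref{model} reduces to a nonnegative Lasso whose target is the mean column. Let $U=[u_1,\dots,u_n]\in\R^{d,n}$ satisfy $\norm{u_j}_2\le\alpha<1$, and let $\bar u$ be the mean of its columns. Define $M=[m_1,\dots,m_n]$ by
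\begin{equation}\label{gram}
m_j=\frac1{2d}\begin{pmatrix}e+u_j\\ e-u_j\end{pmatrix},
\qquad\text{so that}\qquad
\langle m_i,m_j\rangle=\frac{d+\langle u_i,u_j\rangle}{2d^2}.
\end{equation}
This matrix is positive and has $w=e$. Write $\mu=n\lambda/(2d^2)$. Expanding around the mean column shows that $F(ye^T)=\frac n{2d^2}\Phi(y)+\text{const}$, where
\[
\Phi(y)=\tfrac d2(1-e^Ty)^2+\tfrac12\norm{\bar u-Uy}_2^2+\lambda p^Ty.
\]
A vector $y\ge0$ minimizes $\Phi$ on $\R^n_+$ if and only if
\begin{equation}\label{kkt}
g_j:=d(1-e^Ty)+\langle u_j,\bar u-Uy\rangle\le\lambda p_j\quad\text{for all }j,
\end{equation}
with equality whenever $y_j>0$. By strict convexity, all minimizers have the same $e^Ty$ and $Uy$, and hence the same $g$. If inequality $j$ is strict at one minimizer, then $y_j=0$ at all of them.

\begin{lemma}\label{lem:rankone}
Suppose that $y^*$ minimizes $\Phi$ on $\R_+^n$ and that $d(1-e^Ty^*)>2\alpha^2$. Then every optimal solution of~\eqref{model} has the form $ye^T$, where $y$ minimizes $\Phi$ on $\R^n_+$.
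\end{lemma}
\begin{proof}
Since $e^Ty^*<1$, the matrix $X^*=y^*e^T$ belongs to $\Omega$. Moreover,
\[
G_{ij}:=\langle m_i,m_j-My^*\rangle=\frac{d(1-e^Ty^*)+\langle u_i,u_j-Uy^*\rangle}{2d^2}>0.
\]
Off the diagonal, $\nabla F(X^*)$ equals $-G$. Let $X\in\Omega$ have diagonal $y$. By convexity,
\[
F(X)-F(X^*)\ge\langle\nabla F(X^*),(y-y^*)e^T\rangle+\sum_{i\ne j}G_{ij}(y_i-X_{ij}).
\]
The first term is nonnegative because $y^*$ minimizes $\Phi$, and each term of the sum is nonnegative. An optimal $X$ must therefore equal $ye^T$ and satisfy $\Phi(y)=\Phi(y^*)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:univ}}\label{app:univ}

Put $L=Q+1+\lceil\log_{17}(3/\nu^2)\rceil$ and $J=L+Q$, so that $n=3Q+L+2$.

\paragraph*{A linear system.}
We use the $n-1$ nonnegative unknowns
\[
z_0,\dots,z_Q,\qquad s_1,\dots,s_Q,\qquad 1+v_2,\dots,1+v_J,\qquad f.
\]
Let $y\in\R_+^{n-1}$ list them, outputs first, after the following scaling. Output gates are multiplied by $1-4\nu$, the slack $f$ is unchanged, and all other unknowns are multiplied by $\nu/(2n)$. Write $t=e^Ty$, and set $v_1=v_{J+1}=0$. Put $\zeta_j=0$ for $j\le L$ and $\zeta_j=z_{j-L}$ for $j>L$. We denote by $By=b$ the system
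\begin{align}
z_k-s_k-\ell_k(z_0,\dots,z_{k-1})&=0,&&k=1,\dots,Q,\label{gate}\\
v_{j+1}+\zeta_j-17v_j&=0,&&j=1,\dots,J,\label{chain}\\
t+\nu z_0&=1-2\nu.\label{mass}
\end{align}
It is in general inconsistent, and will be solved in the least squares sense.

Let $c(z)=\sum_{k=1}^Q17^{-k}z_k$, and let $\varrho_j$ be the left-hand side of~\eqref{chain}. Telescoping gives
\[
\sum_{j=1}^J17^{-j}\varrho_j=17^{-L}c(z).
\]
For fixed $z$, the affine map $(v_2,\dots,v_J)\mapsto\varrho$ is injective, so its range is this entire hyperplane. Hence
\begin{equation}\label{xi}
\min_{v\in\R^{J-1}}\norm\varrho_2=\xi\,c(z),\qquad\text{where}\quad
\xi=17^{-L}\Bigl(\sum_{j=1}^J17^{-2j}\Bigr)^{-1/2}\le\frac{17^{-Q}\nu^2}{3}.
\end{equation}

Fix $x$, let $z^\circ$ be the exact computation on input $x$, and put $t_x=1-(2+x)\nu$. Choose $s$ to satisfy~\eqref{gate}, so that $0\le s_k\le1$. Choose $v$ to attain the minimum in~\eqref{xi}. Then $|\varrho_j|\le1$, and backward induction in $17v_j=v_{j+1}+\zeta_j-\varrho_j$ gives $|v_j|\le1$. The outputs contribute $1-4\nu$ to $t$, and the other unknowns, apart from $f$, contribute at most $\nu$. We can therefore choose $f\ge0$ so that $t=t_x$. This gives a vector $y^\circ\ge0$ with
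\begin{equation}\label{ycirc}
e^Ty^\circ=t_x,\qquad\norm{By^\circ-b}_2=\xi\,c(z^\circ)\le\xi.
\end{equation}

\paragraph*{The matrix.}
Let $B_1,\dots,B_{n-1}$ be the columns of $B$, and put $B_n=nb-\sum_{j<n}B_j$. Let $\beta=\lceil\max_{j\le n}\norm{B_j}_1\rceil$ and $\eta=\nu/\beta$. Define $M$ by~\eqref{gram}, with
\[
u_j=(\nu,\ \eta B_j)\quad(j<n),\qquad u_n=(\nu-\nu^2,\ \eta B_n).
\]
The last column moves the mean to $\bar u=(\nu-\nu^2/n,\ \eta b)$. Its smaller first coordinate will keep it out of the solution. Here $d=2Q+L+2\ge9$, and we may take $\alpha^2=2\nu^2$. Assertion~(i) follows from~\eqref{gram}, since $\norm{m_i-m_j}_2^2/\norm{m_j}_2^2\le4\alpha^2/d\le\nu^2$.

Set $\mu_x=n\lambda_x/(2d^2)$, where
\[
\lambda_x=d(1-t_x)+\nu^2(1-\nu/n-t_x)=\nu\bigl((d+\nu^2)(2+x)-\nu^2/n\bigr).
\]
We have $2d\nu\le\lambda_x\le4d\nu$ and $d\le2d^2\norm{m_1}_2^2\le2d$, which gives the stated properties of $\mu_x$. The entries of $B$ and $b$ have magnitudes and a common denominator polynomial in $Q$ and $1/\nu$. The same is then true of $M$.

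\paragraph*{The minimizers.}
On the face $y_n=0$, the choice of $\lambda_x$ gives
\[
\Phi(y)=\tfrac12(d+\nu^2)(t-t_x)^2+\tfrac12\eta^2\norm{By-b}_2^2+\text{const}.
\]
Let $y\ge0$ be any minimizer on this face. Comparing it with~\eqref{ycirc} and using~\eqref{xi}, we obtain
\begin{equation}\label{close}
|t-t_x|\le\xi,\qquad\norm{By-b}_2\le\xi,\qquad c(z)\le c(z^\circ).
\end{equation}
In particular $1-t\ge\nu$. Conditions~\eqref{kkt} hold for $j<n$, and
\[
g_n-g_1=-\nu^3(1-\nu/n-t)+\eta^2\langle B_n-B_1,\,b-By\rangle\le-\nu^4/2+2\nu^2\xi<0.
\]
Thus $y$ minimizes $\Phi$ on $\R^n_+$, and all minimizers lie on the face $y_n=0$. Since $d(1-t)\ge d\nu>2\alpha^2$, Lemma~\ref{lem:rankone} shows that the diagonal of every optimal solution of~\eqref{model} satisfies~\eqref{close}.

\paragraph*{Accuracy of the computation.}
Put $\Delta_k=z_k-z_k^\circ$. From~\eqref{mass} and~\eqref{close} we get $|\Delta_0|\le2\xi/\nu$. From~\eqref{gate}, \eqref{close} and $z_k,s_k\ge0$ we get $z_k\ge\ell_k(z)_+-\xi$. Therefore
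\[
(-\Delta_k)_+\le\xi+4\sum_{0\le j<k}|\Delta_j|,\qquad k=1,\dots,Q.
\]
Let $P=\sum_{k\ge1}17^{-k}|\Delta_k|$. The last inequality in~\eqref{close} says that $\sum_{k\ge1}17^{-k}\Delta_k\le0$. Hence
\[
P\le2\sum_{k\ge1}17^{-k}(-\Delta_k)_+\le\frac\xi8+\frac{|\Delta_0|+P}2.
\]
It follows that $P\le3\xi/\nu$, and so $\sum_{k\ge1}|\Delta_k|\le17^QP\le\nu$. The output entries of $y$ are therefore within $5\nu$ of $\varphi(x)$ in the $\ell_1$ norm. Since $t\le1$, the other entries sum to at most $5\nu$. This proves~(ii).\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $z(D)$ be the expected minimum of $p$ over an independent, uniformly random set of $D$ indices. We first turn a small value of $z(D)-z(2D)$ into many changes.

\begin{lemma}\label{lem:parabola}
Suppose that $x\ge12$ and an integer $D\ge1$ satisfy $(x+1)D\le n$ and $z(D)-z(2D)\le(100x)^{-2}$. Then there are a nonnegative matrix with $n$ columns and a value $\mu_0$ with $\rho(\mu_0)\le4$ such that $\E\,C_{1/3}([\mu_0,4\mu_0])\ge x/8-1$ for $r=1$.
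\end{lemma}
\begin{proof}
Let $k$ be the largest multiple of $4$ with $k\le x$, and put $n_1=(k+1)D$. Take $D$ copies of each of the points
\[
u(s)=\tfrac13(s,s^2),\qquad s=i/k,\quad i=0,\dots,k,
\]
and form a matrix $M_1$ by~\eqref{gram}, with $d=2$ and $\alpha^2=2/9$. The mean point is $\bar u=\frac13(\frac12,v)$, where $v=\frac13+\frac1{6k}\le0.35$. Put $\mu_0=n_1/24$, so that $[\mu_0,4\mu_0]$ corresponds to $\lambda\in[1/3,4/3]$.

Complete $M_1$ to a block diagonal matrix with $n$ columns, using a small positive multiple of the identity as the second block. If this multiple is small enough, the added columns have zero diagonal entries in every optimal solution for $\mu\ge\mu_0$. Also $\norm{M_1}_F^2/(2\mu_0)\le10/3$, so $X=0$ shows that $\rho(\mu_0)\le4$.

Permute the columns uniformly at random, independently of $p$. Let $Z_i$ be the smallest weight among the copies of $u(i/k)$. For $i\ne l$,
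\begin{equation}\label{gap}
\E(Z_i-Z_l)_+=\E Z_i-\E\min(Z_i,Z_l)=z(D)-z(2D)\le(100k)^{-2}.
\end{equation}
Call $i$ \emph{good} if $Z_i-Z_l<(i-l)^2/(1400k^2)$ for all $l\ne i$. By~\eqref{gap} and Markov's inequality, $i$ fails to be good with probability at most
\[
0.14\sum_{l\ne i}(i-l)^{-2}\le0.14\,\pi^2/3<1/2.
\]

Let $i$ be good, with $s=i/k\ge3/4$. Define
\[
t=\frac{1/(2s)+2v}{1+2s^2}\in[0.38,\,0.65],\qquad
h=\frac{s/2-v}{1+2s^2}\in\Bigl[\frac1{120},\,0.08\Bigr].
\]
Direct substitution gives $\bar u-t\,u(s)=\frac h3(2s,-1)$. Let $y$ have the entry $t$ at the copy of $u(s)$ with the smallest weight, and zeros elsewhere. For a copy of $u(l/k)$, the left-hand side of~\eqref{kkt} equals
\[
g-\frac{h(i-l)^2}{9k^2},\qquad\text{where}\quad g=2(1-t)+\frac{hs^2}9\in[0.7,\,1.25].
\]
Choose $\lambda=g/Z_i\in[0.35,1.25]$. Then~\eqref{kkt} is an equality at the chosen column. It is strict at the other copies of $u(s)$, because the weights are distinct. It is also strict for $l\ne i$, because
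\[
g-\lambda Z_l=\lambda(Z_i-Z_l)<\frac{(i-l)^2}{1120k^2}<\frac{h(i-l)^2}{9k^2}.
\]
Thus $y$ is the unique minimizer of $\Phi$. Since $2(1-t)\ge0.7>2\alpha^2$, Lemma~\ref{lem:rankone} shows that the chosen column is extracted with margin $t>1/3$.

There are $k/4+1$ indices $i$ with $i/k\ge3/4$, and different good indices give different columns. The expected number of changes is therefore at least $\frac12(k/4+1)-1\ge x/8-1$. Some fixed permutation attains at least this average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Both claimed bounds have the form $x/12-1$. If $x<12$ they are trivial, for any matrix and a large enough $\mu_0$. We assume $x\ge12$ and verify the hypotheses of Lemma~\ref{lem:parabola}.

For a general distribution, take $x=\frac1{120}\sqrt{\ln(n)/\sigma}$. The assumption on $\sigma$ gives $x+1\le\sqrt n$. There are at least $\frac12\log_2n$ powers of two $D\le\sqrt n$. Over these, the differences $z(D)-z(2D)$ telescope to at most $\sigma$. Hence one of them is at most $2\sigma/\log_2n\le(100x)^{-2}$.

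For uniform weights, take $x=\frac1{22}(n/\sigma)^{1/3}$ and $D=\lfloor n/(x+1)\rfloor$. The assumption on $\sigma$ gives $D\ge1$. Since $z(D)=1+\sigma/(D+1)$,
\[
z(D)-z(2D)\le\frac{\sigma}{2(D+1)}\le\frac{\sigma x}{n}=\frac1{22^3x^2}\le(100x)^{-2}.\qedhere
\]
\end{proof}

\end{document}
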